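\documentclass[12pt]{article}

\usepackage{amsmath}

\title{Regression on a Graph: A Short Proof of\\ Termination and Optimality}
\author{Claude}
\date{Autonomous unpublished manuscript}

\newtheorem{theorem}{Theorem}
\newcommand{\V}{\mathcal{V}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\A}{\mathcal{A}}
\newcommand{\R}{\mathcal{R}}
\DeclareMathOperator{\sign}{sign}

\begin{document}

\begin{titlepage}
\maketitle
\thispagestyle{empty}

\begin{abstract}
Kovac and Smith gave an active set algorithm for regression on a graph with a total variation penalty. Their main theorem says that it always reaches a minimizer in finitely many steps. This article gives an elementary proof. Optimality comes from completing a square. Termination comes from an observation about rooted trees: an edge that is cut below a vertex cannot return while the path from that vertex to the root is intact.

The termination argument uses no objective function. It allows zero weights, steps of length zero and any way of breaking ties, and it bounds the number of steps in terms of the number of edges alone.
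\end{abstract}
\end{titlepage}

\section{Introduction}
In many regression problems the observations $y_i$ sit at the vertices of a finite simple graph $(\V,\E)$, and the signal is expected to change little along most edges. A natural estimate is then a minimizer of
\[
Q(f)=\frac12\sum_{i\in\V}w_i(f_i-y_i)^2+\sum_{(i,j)\in\E}\lambda_{i,j}|f_j-f_i|,
\]
with weights $w_i\ge0$ and smoothing parameters $\lambda_{i,j}=\lambda_{j,i}>0$. Throughout, $(i,j)$ and $(j,i)$ name the same edge, which is counted once in a sum over $\E$, and $j\sim i$ means that $j$ is a neighbour of $i$.

Kovac and Smith (2009, 2011) minimize $Q$ by bringing in the penalties one edge at a time, joining and splitting regions of constant value as they go. We prove their main result, that this procedure stops at a minimizer (Theorem~\ref{thm:two}), together with their sufficient condition for a minimum (Theorem~\ref{thm:one}). The proofs rely on no outside results. All comments on their text refer to the 2009 version.

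\subsection{Motivating examples}
The applications explain why degenerate cases must be covered. The pixel grid of an image has cycles, so a piece cut from a region may be reattached at once through another edge, while the fit stands still. Integer grey levels can make several events happen together. To estimate a constant baseline, Kovac and Smith add a vertex of weight zero, and the quadratic part of $Q$ is then no longer strictly convex.

\subsection{Review of existing methods}
The original proof has three parts. Slack variables and the Karush--Kuhn--Tucker conditions show that the current fit minimizes a working objective, in which only some penalties are present. Step lengths are then derived for each kind of event, with separate cases for zero weights. Finally, much as in Goldfarb and Idnani (1983), the working objective is said to increase whenever an edge leaves the active set. This last assertion can fail when there are ties, as Section~\ref{sec:example} shows. The proof below needs neither the constrained reformulation, nor the working objective, nor the values of the step lengths.

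Our optimality argument is the standard dual one; see Chambolle (2004), Hoefling (2010), Tibshirani and Taylor (2011) and, for a recent use, Chatterjee and Ghoshal (2026). The flow in it is an affine function of the Lagrange multipliers of Kovac and Smith. Written in terms of this flow, their algorithm resembles the out-of-kilter method (Fulkerson 1961), which repairs one edge without spoiling those already repaired.

What we add is the termination argument. Cycling in methods of this kind is usually excluded by restricting the pivots. Bland (1977) uses least indices, Cunningham (1976) controls the direction of degenerate edges in a rooted tree, and Goldfarb and Hao (1990) bring in an edge closest to the source. We borrow the rooted tree from this literature, and from Bland the idea of examining an extreme member of the set of variables that change status. Here that member is selected only in the proof, and the algorithm is left unrestricted.

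\section{Optimization Algorithm}

\subsection{Sufficient condition for minimization}
An \emph{active set} for a fit $f$ is an acyclic set $\A\subseteq\E$ with $f_i=f_j$ on each of its edges. The \emph{region} $\R(k)$ is the component of $(\V,\A)$ containing $k$. Deleting an active edge $(i,j)$ cuts its region into $\R(i,j)\ni i$ and $\R(j,i)\ni j$. Given numbers $c_{i,j}=-c_{j,i}$ in $[-1,1]$, put, for either kind of set $\R(a)$,
\[
u_a=\sum_{i\in\R(a)}w_i,\qquad
m_a=\sum_{i\in\R(a)}\Bigl(w_iy_i+\sum_{j\sim i}c_{i,j}\lambda_{i,j}\Bigr).
\]

\begin{theorem}[Kovac and Smith]\label{thm:one}
A fit $f$ with active set $\A$ minimizes $Q$ if, for some such $c$,
\begin{align}
c_{i,j}&=\sign(f_j-f_i) &&\text{on edges with } f_i\ne f_j,\label{eq:sign}\\
u_kf_k&=m_k &&\text{for } k\in\V,\label{eq:region}\\
|u_{i,j}f_i-m_{i,j}+c_{i,j}\lambda_{i,j}|&\le\lambda_{i,j} &&\text{for } (i,j)\in\A.\label{eq:tube}
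\end{align}
\end{theorem}
The proof is in the Appendix.

The range $|c_{i,j}|\le1$ is implicit in the original statement, and is needed: on a single edge with unit weights, $\lambda_{1,2}=1$ and $y=(0,4)$, the choice $\A=\emptyset$, $c_{1,2}=2$ would certify $(2,2)$, whereas the minimizer is $(1,3)$. The original hypothesis that $c_{i,j}=\pm1$ on $\A$ is not needed.

It is easier to work with a \emph{flow}, meaning numbers $z_{i,j}=-z_{j,i}$ on the edges. We ask that
\begin{align}
\sum_{j\sim i}z_{i,j}&=w_i(f_i-y_i) &&\text{for } i\in\V,\label{eq:balance}\\
|z_{i,j}|&\le\lambda_{i,j} &&\text{for } (i,j)\in\E,\label{eq:bound}
\end{align}
and call an edge \emph{satisfied} if $z_{i,j}(f_j-f_i)=\lambda_{i,j}|f_j-f_i|$. The two notations are linked by
\begin{equation}\label{eq:link}
z_{i,j}=c_{i,j}\lambda_{i,j}+
\begin{cases}u_{i,j}f_i-m_{i,j}, & (i,j)\in\A,\\ 0, & (i,j)\notin\A.\end{cases}
\end{equation}

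\subsection{Algorithm}
The algorithm begins with $f=y$, $z=0$ and $\A=\emptyset$. As long as some edge is unsatisfied, it chooses any such edge and performs an \emph{iteration} for it. An iteration is a sequence of \emph{steps}, defined below.

\begin{theorem}\label{thm:two}
For every graph and all $y$, $w\ge0$ and $\lambda>0$, and however its choices are made, the algorithm stops at a minimizer of $Q$. It takes at most $|\E|$ iterations and at most $(3^{|\E|}-1)/2$ steps in all.
\end{theorem}
The first sentence is the theorem of Kovac and Smith. The proof is again in the Appendix.

\subsubsection{Moving the two regions}
Name the chosen edge $(k,l)$ so that $f_k<f_l$ when the iteration begins. Regard the current regions $\R(k)$ and $\R(l)$ as trees rooted at $k$ and $l$, and put $s_i=1$ on the first and $s_i=-1$ on the second.

For each step take $\alpha,\beta\ge0$ with $\alpha+\beta=1$ and $u_k\alpha=u_l\beta$. A \emph{move} of length $t\ge0$ raises $f$ by $\alpha t$ on $\R(k)$, lowers it by $\beta t$ on $\R(l)$, and changes the flow by
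\begin{equation}\label{eq:move}
\begin{aligned}
\Delta z_{k,l}&=u_k\Delta f_k=-u_l\Delta f_l,\\
\Delta z_{i,j}&=-u_{j,i}\Delta f_j\quad\text{if $j$ is a child of $i$ in either tree.}
\end{aligned}
\end{equation}
Nothing else changes.

\subsubsection{The four events}
The move is limited by the following inequalities, each of which has an event attached to it.
\begin{description}
\item[No change.] Limit: $z_{k,l}\le\lambda_{k,l}$. Event: end the iteration.
\item[Merging.] Limit: $f_k\le f_l$. Event: add $(k,l)$ to $\A$ and end the iteration.
\item[Amalgamation.] Limit: $s_i(f_j-f_i)\ge0$, for each edge with $i$ in one of the two trees, $j$ in neither, and $z_{i,j}=s_i\lambda_{i,j}$. Event: add $(i,j)$ to $\A$.
\item[Splitting.] Limit: $s_iz_{i,j}\ge-\lambda_{i,j}$, whenever $j$ is a child of $i$ in either tree. Event: remove $(i,j)$ from $\A$.
\end{description}
A step is a move, possibly of length zero, after which all the limits hold and at least one is an equality, followed by the event attached to any one such equality.

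\subsubsection{Agreement with the original description}
This paragraph and the next only identify the algorithm with that of Kovac and Smith; the proofs do not use them. Those authors store $c$ in place of $z$. On inactive edges $c_{i,j}=z_{i,j}/\lambda_{i,j}$. On active edges the value of $c$ cancels from (\ref{eq:region}) and (\ref{eq:link}), and their adjustment of its sign at a split restores $c_{i,j}=z_{i,j}/\lambda_{i,j}$. Summing (\ref{eq:balance}) over $\R(k)$ and over $\R(i,j)$ gives (\ref{eq:region}) and (\ref{eq:link}), and their stopping rule (\ref{eq:sign}) says that every edge is satisfied. On the side of $k$, the four limits are reached when $\Delta f_k$ equals
\[
\frac{\lambda_{k,l}-z_{k,l}}{u_k},\qquad
\frac{u_l(f_l-f_k)}{u_k+u_l},\qquad
f_j-f_k,\qquad
\frac{\lambda_{i,j}+z_{i,j}}{u_{j,i}}
\]
respectively. These are their step lengths, and they take a smallest one.\footnote{Their formula for splitting $(I,J)$ agrees with ours when $k\in\R(J,I)$. When $k\in\R(I,J)$ its denominator $u_{I,J}$ must be corrected to $-u_{J,I}$; as printed it would move $f_k$ away from $f_l$. We read their $\sign(\Delta f_k)$ and $\sign(f_l-f_k)$ as the direction of the iteration even when the argument is zero, and we do not count as an event a contact with a neighbour that adds no edge.}

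If $u_ku_l=0$ the flow does not move, and they consider only merging and amalgamation. If $u_k=u_l=0$ their moves have $(\alpha,\beta)=(\frac12,\frac12)$, $(1,0)$ or $(0,1)$, and one for which $(|\Delta f_k|,|\Delta f_l|)$ is minimal in the coordinatewise order respects every limit. In all cases, therefore, their steps are steps in the sense above.

\section{Computational Complexity}
A step takes $O(|\V|+|\E|)$ arithmetic operations, since the subtree weights in (\ref{eq:move}) can be found in one traversal. Theorem~\ref{thm:two} thus bounds the work independently of $y$, $w$ and $\lambda$. The bound is exponential, and we do not suggest that it is sharp.

Separately from their theorems, Kovac and Smith estimate the cost for an image of $n$ pixels as $O(n^{5/2})$, on the ground that a removed edge never returns within an iteration. That property would also give termination at once, but it fails in the next example. We make no claim about their estimate.

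\section{Examples}\label{sec:example}
Take a triangle with a pendant edge, unit weights, $y=(-2,0,2,20)$ and
\[
\lambda_{1,3}=1,\qquad\lambda_{1,2}=6,\qquad\lambda_{2,3}=2,\qquad\lambda_{1,4}=13,
\]
and choose the edges in this order. The first iteration ends with no change and the next two with merging, so that $\A=\{(1,2),(2,3)\}$. Every step of the fourth is forced:
\[
\begin{array}{l|cccccc}
 & f_1=f_2=f_3 & f_4 & z_{1,2} & z_{1,3} & z_{2,3} & z_{1,4}\\ \hline
\text{start} & 0 & 20 & 1 & 1 & 1 & 0\\
\text{remove }(2,3) & 3 & 11 & -5 & 1 & -2 & 9\\
\text{add }(1,3) & 3 & 11 & -5 & 1 & -2 & 9\\
\text{remove }(1,2) & 4 & 8 & -6 & 0 & -2 & 12\\
\text{add }(3,2) & 4 & 8 & -6 & 0 & -2 & 12\\
\text{no change} & 13/3 & 7 & -6 & -2/3 & -5/3 & 13
\end{array}
\]
The edge $(2,3)$ leaves and returns. It can do so only because, in between, the path from vertex 2 to the root 1 has been cut. This is the idea behind Subsection~\ref{sec:term}.

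With $\lambda_{1,2}=5$ instead, the two splits are tied at $f_1=3$. If $(2,3)$ goes first, then $(1,2)$ is removed by a step of length zero. An edge can therefore leave the active set while the fit, the flow and the working objective all stay as they were.

\appendix
\section{Appendix: Proofs}

\subsection{Proof of Theorem~\ref{thm:one}}\label{sec:cert}
We first show that \emph{if (\ref{eq:balance}) and (\ref{eq:bound}) hold and every edge is satisfied, then $f$ minimizes $Q$}. Put
\[
L(g)=\frac12\sum_{i\in\V}w_i(g_i-y_i)^2+\sum_{(i,j)\in\E}z_{i,j}(g_j-g_i).
\]
Then $L\le Q$ by (\ref{eq:bound}), and $L(f)=Q(f)$ because the edges are satisfied. By (\ref{eq:balance}) the second sum is $-\sum_iw_i(f_i-y_i)g_i$, so completing the square gives
\[
Q(g)\ge L(g)=L(f)+\frac12\sum_{i\in\V}w_i(g_i-f_i)^2\ge Q(f).
\]

For the theorem, define $z$ by (\ref{eq:link}). The terms $u_{i,j}f_i-m_{i,j}$ for the two directions of an active edge add up to $u_if_i-m_i=0$, so $z$ is a flow. It obeys (\ref{eq:bound}) by (\ref{eq:tube}) and $|c_{i,j}|\le1$, and every edge is satisfied by (\ref{eq:sign}). Finally $\R(i)$ is the disjoint union of $\{i\}$ and the sets $\R(j,i)$ with $(i,j)\in\A$, so
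\begin{align*}
0=u_if_i-m_i&=w_i(f_i-y_i)-\sum_{j\sim i}c_{i,j}\lambda_{i,j}+\sum_{j:(i,j)\in\A}(u_{j,i}f_j-m_{j,i})\\
&=w_i(f_i-y_i)-\sum_{j\sim i}z_{i,j},
\end{align*}
which is (\ref{eq:balance}).

\subsection{Properties preserved by a step}\label{sec:inv}
Call an edge \emph{finished} once an iteration for it has ended. We show by induction that, between steps,
\begin{enumerate}
\item[(a)] $\A$ is an active set for $f$, and while an iteration lasts $\R(k)\ne\R(l)$ and $f_k\le f_l$;
\item[(b)] (\ref{eq:balance}) and (\ref{eq:bound}) hold;
\item[(c)] an edge not yet chosen is inactive with zero flow, and an inactive finished edge can be written $(i,j)$ with $z_{i,j}=\lambda_{i,j}$ and $f_i\le f_j$.
\end{enumerate}
These hold initially, and choosing an edge with $f_k<f_l$ does not disturb them. They imply all four limits at $t=0$. Since the merging limit fails for large $t$, a step is always available: take the largest admissible $t$.

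(a) A move shifts whole regions and respects $f_k\le f_l$. An added edge joins two different regions of equal value, and only merging joins $\R(k)$ to $\R(l)$.

(b) Events alter neither $f$ nor $z$, so consider a move. For the purpose of checking (\ref{eq:balance}), treat $k$ and $l$ as each other's parent. By (\ref{eq:move}), the flow from a tree vertex $i$ to its parent grows by $\Delta f_i$ times the weight of the subtree at $i$, and the flow to each child falls by $\Delta f_i$ times the weight of that child's subtree. The net change is $w_i\Delta f_i$, as required. As for (\ref{eq:bound}), $z_{k,l}$ can only rise, and $s_iz_{i,j}$ for a child $j$ of $i$ can only fall. The first and last limits keep them in range.

(c) An edge with zero flow cannot be added by amalgamation, so edges not yet chosen are untouched. An edge becomes inactive and finished through splitting or no change, and it then has the stated form. While it stays inactive its flow is fixed, and $f_j-f_i$ can fall only if $i\in\R(k)$ or $j\in\R(l)$. If the other end is in the same tree, the difference is zero. If it is in the other tree, the merging limit gives $f_i\le f_j$. If it is in neither, the amalgamation limit does so.

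\subsection{Proof of Theorem~\ref{thm:two}}\label{sec:term}
Active edges are satisfied by (a), so all finished edges are satisfied by (c). Hence no edge is chosen twice, and there are at most $|\E|$ iterations. If the algorithm stops, then $f$ minimizes $Q$ by (b) and the first paragraph of Subsection~\ref{sec:cert}. It remains to bound the length of an iteration.

Call a finite sequence of consecutive amalgamation or splitting steps a \emph{run}. Each of these steps \emph{switches} one edge, other than $(k,l)$, into or out of $\A$. We claim that \emph{a run that switches at most $r$ different edges has at most $3^r-1$ steps}. This is clear for $r=0$, and we use induction on $r$.

The first edge switched has an end in one of the two trees. At the start of the run, walk from the root towards that end, and stop at the first vertex $i$ that lies on some edge $(i,j)$ switched during the run. No edge of the path walked is switched. Throughout the run, therefore, $i$ stays in the same tree, $s_i$ is constant, and $j$ is never the parent of $i$. It follows that
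\[
\text{adding $(i,j)$ requires } z_{i,j}=s_i\lambda_{i,j},\qquad
\text{removing it leaves } z_{i,j}=-s_i\lambda_{i,j}.
\]
The flow on $(i,j)$ is fixed while the edge is inactive, so once removed it cannot return during the run. It is thus switched at most twice. The remaining steps form at most three runs, each switching at most $r-1$ edges. The length is at most $3(3^{r-1}-1)+2=3^r-1$, which proves the claim.

In the $p$th iteration only the $p-1$ finished edges can be switched. That iteration therefore ends within $3^{p-1}$ steps, counting its last one. Summing over $p\le|\E|$ gives $(3^{|\E|}-1)/2$ and completes the proof.

\section*{References}
\begin{description}
\item Bland, R. G. (1977), ``New Finite Pivoting Rules for the Simplex Method,'' \emph{Mathematics of Operations Research}, \textbf{2}, 103--107.
\item Chambolle, A. (2004), ``An Algorithm for Total Variation Minimization and Applications,'' \emph{Journal of Mathematical Imaging and Vision}, \textbf{20}, 89--97.
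\item Chatterjee, S., and Ghoshal, D. (2026), ``Pointwise Minmax Representations for Total Variation Denoising on Graphs,'' arXiv:2611.25287.
\item Cunningham, W. H. (1976), ``A Network Simplex Method,'' \emph{Mathematical Programming}, \textbf{11}, 105--116.
\item Fulkerson, D. R. (1961), ``An Out-of-Kilter Method for Minimal-Cost Flow Problems,'' \emph{Journal of the Society for Industrial and Applied Mathematics}, \textbf{9}, 18--27.
\item Goldfarb, D., and Hao, J. (1990), ``A Primal Simplex Algorithm That Solves the Maximum Flow Problem in at Most $nm$ Pivots and $O(n^2m)$ Time,'' \emph{Mathematical Programming}, \textbf{47}, 353--365.
\item Goldfarb, D., and Idnani, A. (1983), ``A Numerically Stable Dual Method for Solving Strictly Convex Quadratic Programs,'' \emph{Mathematical Programming}, \textbf{27}, 1--33.
\item Hoefling, H. (2010), ``A Path Algorithm for the Fused Lasso Signal Approximator,'' \emph{Journal of Computational and Graphical Statistics}, \textbf{19}, 984--1006.
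\item Kovac, A., and Smith, A. D. A. C. (2009), ``Regression on a Graph,'' arXiv:0911.1928.
\item Kovac, A., and Smith, A. D. A. C. (2011), ``Nonparametric Regression on a Graph,'' \emph{Journal of Computational and Graphical Statistics}, \textbf{20}, 432--447.
\item Tibshirani, R. J., and Taylor, J. (2011), ``The Solution Path of the Generalized Lasso,'' \emph{The Annals of Statistics}, \textbf{39}, 1335--1371.
\end{description}

\end{document}
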